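# Certain Models for Neural Networks: The Exponential Price of One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is *certain* for an incomplete training set if it minimizes the training loss however the missing values are filled in. We determine how large a neural network must be to be certain. With complete data, one hidden layer of $n$ neurons fits any $n$ distinct examples. With missing values, one hidden layer needs exponentially many neurons, even on random data with three features. Suppose that examples observe as few as $q$ of the $d$ features, where $d/2<q<d$. If features have bounded range, the required ReLU width is $2^{\tilde\Theta(n^{2/(q+2)})}$. If their range is unbounded, or the activation is $\tanh$, it is $2^{\Theta(n)}$. A second hidden layer reduces the size to $O(n)$ in every case.

## 1 Introduction

Training sets often have missing values, and imputing them well is expensive. Zhen, Aryal, Termehchy, Aghasi and Chabada [16] proposed to ask first whether imputation can affect the outcome at all. They call a model *certain* if it is optimal for every repair of the data. For linear regression, they show that a certain model must give weight zero to every incomplete feature.

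For neural networks the question has remained open. The analysis in [16] replaces the network by an SVM with an arc-cosine kernel, and gives a one-sided test when each example has at most one missing value. Later work replaces optimality by a small gradient [17]. To our knowledge, it was not known when an actual network can be certain, or how large it must be.

There is a natural reason for optimism. A network with one hidden layer of $n$ neurons has zero loss on any single repair with $n$ distinct examples. One might expect a moderately wider network to have zero loss on all repairs at once.

We show that such a network exists but is exponentially wide, and we find the exponent. The table gives the number of neurons for random data with a fixed number of features.

| Hidden layers | Activation | Range of missing values | Neurons for a certain model |
|---|---|---|---|
| 1 | ReLU | $[-1,1]$ | $2^{\tilde\Theta(n^{2/(q+2)})}$ |
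| 1 | ReLU | $\mathbb R$ | $2^{\Theta(n)}$ |
| 1 | $\tanh$ | either | $2^{\Theta(n)}$ |
| 2 | either | either | $O(n)$ |

For example, with three bounded features and one missing value per example, the ReLU width is $2^{\tilde\Theta(\sqrt n)}$. Our contributions are as follows.

- We reduce certainty to a geometric condition and state the main theorem (Section 3). Its lower bounds use a counting lemma about projections (Section 4).
- We find the analogue for networks of the zero-weight condition. With unbounded repairs, a certain network with one hidden layer of $m$ neurons ignores every feature that is missing in more than $2d\log m$ generic examples. This threshold is tight up to a constant factor when $m\ge2n$ (Section 5).
- We prove matching exponents for ReLU networks with bounded repairs, where a neuron can avoid examples altogether (Section 6).
- We give a necessary and sufficient condition for deeper ReLU networks to have a certain model. It allows any number of missing values and can be checked in $O(n^2d)$ time (Section 7).
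- We show that approximately certain ReLU networks need only polynomial width (Section 8).

## 2 Background

Logarithms have base 2.

### 2.1 Supervised Learning

**Training set.** There are $n\ge2$ examples $x_1,\dots,x_n$ with $d\ge2$ features and real labels $y_1,\dots,y_n$. The loss of a model $f$ is $\sum_i(f(x_i)-y_i)^2$.

**Networks.** The activation $\sigma$ is $\mathrm{ReLU}(z)=\max(z,0)$ or $\tanh$. A *shallow network of width $m$* is a function
$$f(x)=c+\sum_{t=1}^m a_t\,\sigma(w_t\cdot x+b_t).$$
Deeper networks also have an affine output with a free bias $c$. Weights are unrestricted.

**Interpolation.** If $\sigma$ is continuous and not a polynomial, then any values at $n$ distinct points are attained by a linear combination of $n$ neurons [13, Theorem 5.1]. Choosing a basis, one can use the same $n$ neurons for all values.

### 2.2 Missing Values and Repairs

**Flats.** Let $M_i$ be the set of features missing in example $i$, called its *pattern*, and let $O_i$ be the set of observed features. The *flat* of the example is
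$$F_i=\{x\in\mathbb R^d: x_j=x_{ij}\text{ for all }j\in O_i\}.$$

**Repairs.** A repair chooses a point of a set $A_i$ for each $i$. For *unbounded repairs*, $A_i=F_i$. For *bounded repairs*, all observed values lie in $[-1,1]$ and $A_i=F_i\cap[-1,1]^d$.

**Separating functions.** The sets $A_i$ and $A_l$ are disjoint exactly when some feature $j$ is observed in both with different values. In that case we fix such a $j$ and put
$$\psi_{l,i}(x)=\frac{x_j-x_{lj}}{x_{ij}-x_{lj}}.$$
This function is $0$ on $F_l$ and $1$ on $F_i$.

**Generic data.** A training set is *generic* if its observed feature values are algebraically independent over $\mathbb Q$. This holds with probability one whenever they have a joint density.

## 3 Certain Models

**Definition 3.1** ([16]). Fix an architecture. A network is *$e$-approximately certain* if, on every repair, its loss is within $e$ of the infimum over that architecture. It is *certain* if this holds with $e=0$.

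**Lemma 3.2.**

(a) A certain network of any depth is constant on every $A_i$.

(b) If the complete examples are distinct and $m\ge n$, a shallow network of width $m$ is certain if and only if it equals $y_i$ on every $A_i$.

*Proof.* (a) Optimality of the output bias gives $\sum_i(f(x_i)-y_i)=0$ on every repair. Now vary the repair of one example.

(b) Some repair consists of $n$ distinct points. Its optimal loss is zero, so a certain network fits it. By (a), the network fits all repairs. The converse is immediate. ∎

In view of (b), we define the *certainty width* $W$ as the least $m\ge n$ for which a certain shallow network of width $m$ exists.

**Random data.** Fix integers $d/2<q<d$ and a number $0<\varepsilon<1$. Draw $n$ independent uniform points of $[-1,1]^d$. Independently, draw their patterns from a fixed distribution with two properties:

- at least $q$ features are always observed;
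- every pattern with exactly $q$ observed features has positive probability.

Complete examples are allowed. Almost surely the data are generic. The flats are also almost surely pairwise disjoint, since any two examples share an observed feature.

Call the labels *varied* if two examples whose observed values lie in $[-1+\varepsilon,1-\varepsilon]$ have different labels. Constants below depend only on $d$, $\varepsilon$ and the distribution of patterns.

**Theorem 3.3 (Main theorem).** There are constants $c,C>0$ such that, with probability $1-o(1)$, the following hold for all varied labels.

1. For ReLU with bounded repairs,
$$c\,n^{2/(q+2)}\;\le\;\log W\;\le\;C\,n^{2/(q+2)}(\log n)^{q/(q+2)}.$$
2. For ReLU with unbounded repairs, and for $\tanh$ with either kind, $cn\le\log W\le n+\log n$.
3. In all these cases, some network with two hidden layers and at most $Cn$ neurons is certain.

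Beyond genericity and disjointness, we use only the following property of random data.

**Lemma 3.4.** There are constants $c_0,C_0>0$ such that, with probability $1-o(1)$, the following hold for all $n^{-1/(q+1)}\le\rho\le1$.

(i) For each pattern with $q$ observed features, every open ball of radius $\rho$ inside $[-1,1]^q$ contains the observed vectors of at least $c_0n\rho^q$ examples with that pattern.

(ii) Every closed ball of radius $\rho$ in $\mathbb R^d$ meets at most $C_0n\rho^q$ flats.

*Proof.* Put $\rho_0=n^{-1/(q+1)}$. Divide $[-1,1]^q$ into congruent cubes of diameter between $\rho_0/4$ and $\rho_0/2$. Classify each example by its pattern and by the cube containing its first $q$ observed values.

There are $O(n)$ classes of positive probability. Each has expected size $\Theta(n\rho_0^q)=\Theta(n^{1/(q+1)})$. By the Chernoff and union bounds, with probability $1-o(1)$ all sizes are within a factor two of their expectations.

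A ball as in (i) contains $\Omega((\rho/\rho_0)^q)$ cubes. The projection of a ball as in (ii) to any $q$ coordinates meets $O((\rho/\rho_0)^q)$ cubes. ∎

## 4 Counting Collisions

A network can be constant on a flat only if its neurons cancel there. Cancellation will force their parameter vectors to have equal projections. This section bounds the number of such collisions.

Estimates of this kind originate in discrete tomography [12]. We need a version that counts all collisions, and we include a proof for completeness. It is a tool here, and we claim no priority for it.

**Lemma 4.1.** Let $\tau_1,\dots,\tau_k\in\mathbb C$ be algebraically independent. Let $P$ be a set of $N\ge1$ complex polynomials of degree less than $d$. Call distinct $p,p'\in P$ *$i$-partners* if $p(\tau_i)=p'(\tau_i)$. Then some $p\in P$ has an $i$-partner for at most $d\log N$ indices $i$.

*Proof.* Suppose every $p$ has an $i$-partner for at least $K$ indices. We show that $N\ge2^{K/d}$.

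*Coordinates.* Choose an integer $\nu$ such that no difference of distinct members of $P$ vanishes at any $\tau_j+\nu$. Let $\phi_j$ be a field automorphism of $\mathbb C$ that sends $\tau_j$ to $\tau_j-\nu$ and fixes the other $\tau_i$. Obtain $p^{(j)}$ by applying $\phi_j$ to the coefficients of $p$. Then
$$p^{(j)}(\tau_i)=\phi_j(p(\tau_i))\quad(j\ne i),\qquad p^{(i)}(\tau_i)=\phi_i(p(\tau_i+\nu)).$$
So the function $p\mapsto p^{(j)}(\tau_i)$ agrees on $i$-partners if $j\ne i$, and is injective if $j=i$.

*Matrices.* Let $T_\delta(s)$ have a row for each $p\in P$ and a column for each $S\subseteq\{1,\dots,k\}$ with $|S|\le\delta$. Its entries are $\prod_{j\in S}p^{(j)}(s)$. Let $N_\delta$ be its rank over $\mathbb C(s)$, so $N_0=1$ and $N_\delta\le N$.

Let $V_{\delta,i}\subseteq\mathbb C^P$ be spanned by the columns of $T_\delta(\tau_i)$ with $i\notin S$. Every function in $V_{\delta,i}$ agrees on $i$-partners. We write $V|_R$ for the restriction of a function space to a set $R$.

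Choose a nonsingular $N_\delta\times N_\delta$ submatrix of $T_\delta(s)$, with row set $R_\delta$. Suppose $c_i$ of its columns have $i\in S$, so that $\sum_ic_i\le\delta N_\delta$. Its determinant has degree at most $(d-1)\delta N_\delta$. The order of the determinant's zero at $\tau_i$ is at least the corank there, which is at least $N_\delta-c_i-\dim V_{\delta,i}|_{R_\delta}$. Hence
$$\sum_i\bigl(N_\delta-\dim V_{\delta,i}|_{R_\delta}\bigr)\le d\delta N_\delta.\tag{1}$$

*Growth.* Let $P_i$ be the set of polynomials with an $i$-partner, and put $Y(p)=p^{(i)}(\tau_i)$. For $g\in V_{\delta-1,i}$, the product $Yg$ lies in the column space of $T_\delta(\tau_i)$. If $Yg\in V_{\delta,i}$, then both $g$ and $Yg$ agree on $i$-partners, so $g$ vanishes on $P_i$. Therefore
$$N_\delta-\dim V_{\delta,i}\;\ge\;\dim V_{\delta-1,i}|_{P_i}\;\ge\;|R_{\delta-1}\cap P_i|-\bigl(N_{\delta-1}-\dim V_{\delta-1,i}|_{R_{\delta-1}}\bigr).$$
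Sum over $i$ and apply (1) at $\delta$ and at $\delta-1$. This gives
$$d\delta N_\delta\ge\bigl(K-d(\delta-1)\bigr)N_{\delta-1}.$$
With $a=\lfloor K/d\rfloor$, induction yields $N_\delta\ge\binom a\delta$ for $\delta\le a$. Thus $N\ge2^a/(a+1)$.

*Removing the denominator.* Use automorphisms to make $b$ copies of $P$ for $b$ disjoint blocks of algebraically independent evaluation points. Form all sums $\lambda_1p_1+\dots+\lambda_bp_b$ with one polynomial from each copy, choosing the scalars so that the $N^b$ sums are distinct. Each sum has partners for at least $bK$ indices. So $N^b\ge2^{\lfloor bK/d\rfloor}/(bK/d+1)$. Let $b\to\infty$. ∎

**Lemma 4.2.** Let $u_i=(1,t_i)\in\mathbb R^d$ for $i\le k$, where all coordinates of the $t_i$ are algebraically independent. Let $P\subset\mathbb R^d$ have $N\ge1$ points. Then at most $2dN\log N$ pairs $(p,i)$ with $p\in P$ satisfy $p\cdot u_i=p'\cdot u_i$ for some other $p'\in P$.

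*Proof.* Put $\kappa(P)=\sum_i\bigl(|P|-|\{p\cdot u_i:p\in P\}|\bigr)$. The number of pairs is at most $2\kappa(P)$. We prove $\kappa(P)\le dN\log N$ by induction. The case $N=1$ is trivial.

Fix $p_0\in P$. Consider the linear system in vectors $z_p\in\mathbb C^d$ given by $z_{p_0}=0$ and
$$(z_p-z_{p'})\cdot u_i=0\quad\text{whenever }p\cdot u_i=p'\cdot u_i.$$
It has the nonzero solution $z_p=p-p_0$, so its minors of order $dN$ vanish. These minors are integer polynomials in the $t_i$, so they vanish identically.

The same system therefore has a nonzero solution after each $u_i$ is replaced by $(1,\tau_i,\dots,\tau_i^{d-1})$, with the $\tau_i$ as in Lemma 4.1. Read the vectors of this solution as polynomials. Let $z^1,z^2,\dots$ be its distinct values, of which there are at least two. Order them so that their fibers $Q_r=\{p:z_p=z^r\}$ have nonincreasing sizes.

Call $r$ *repeated at $i$* if $z^r(\tau_i)=z^{r'}(\tau_i)$ for some $r'<r$. Let $b_r$ count the indices at which $r$ is repeated. Points in two different fibers that are not repeated at $i$ have different projections on $u_i$. Hence
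$$\kappa(P)\le\sum_r\kappa(Q_r)+\sum_r b_r|Q_r|.\tag{2}$$

For every $h$,
$$\sum_{r\le h}b_r=\sum_i\bigl(h-|\{z^r(\tau_i):r\le h\}|\bigr)\le d\sum_{r\le h}\log r.$$
To see the inequality, delete the polynomials one at a time using Lemma 4.1. Each deletion lowers the middle expression by the number of indices at which the deleted polynomial has a partner.

Summation by parts, together with $r\le N/|Q_r|$, now bounds the last sum in (2) by $d\sum_r|Q_r|\log(N/|Q_r|)$. By induction, the first sum is at most $d\sum_r|Q_r|\log|Q_r|$. These add up to $dN\log N$. ∎

## 5 Certain Shallow Models with Unbounded Repairs

### 5.1 Conditions for Having Certain Models

Since $\mathrm{ReLU}(z)=(z+|z|)/2$, a shallow ReLU network of width $m$ can be written as
$$f(x)=\text{affine}(x)+\sum_{H\in\mathcal H}a_H\,\mathrm{dist}(x,H),\qquad a_H\ne0,$$
where $\mathcal H$ is a set of at most $m$ distinct hyperplanes.

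Call a hyperplane *$j$-transverse* if it is not parallel to the $j$th axis. Call two distinct hyperplanes *$i$-twins* if they have the same intersection with $F_i$.

**Lemma 5.1.** Let $f$ be constant on $A_i$, and let $j\in M_i$. Every $j$-transverse $H\in\mathcal H$ that meets the relative interior of $A_i$ has an $i$-twin in $\mathcal H$.

*Proof.* The set $H\cap F_i$ is a hyperplane of $F_i$. Terms whose hyperplanes contain $F_i$ vanish on $F_i$, so discard them. If $H$ has no twin, some point of $H$ in the relative interior of $A_i$ lies on no other remaining hyperplane. At that point $f$ is not differentiable in $x_j$, a contradiction. ∎

For generic data and a feature $j$, we define vectors $u_i$ for the examples with $j\in M_i$. Fill in their other missing values so that all values remain algebraically independent. Then put $u_i=(1,x_{i,-j})$, where the subscript $-j$ omits coordinate $j$. The point $x_{i,-j}$ determines a line in $F_i$ parallel to the $j$th axis.

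**Lemma 5.2.** Let the data be generic, let $j$ be a feature, and let $\mathcal G$ be a set of $N\ge1$ hyperplanes. There are at most $2dN\log N$ pairs $(H,i)$ such that $j\in M_i$, $H\in\mathcal G$ is $j$-transverse, and $H$ has an $i$-twin in $\mathcal G$.

*Proof.* Such a twin is also $j$-transverse. Write each $j$-transverse hyperplane uniquely as $x_j=p\cdot(1,x_{-j})$. The vectors $p$ of $i$-twins have equal projections on $u_i$. Apply Lemma 4.2. ∎

**Theorem 5.3.** Let $f$ be a certain shallow network of width $m$ on generic data. Assume ReLU with unbounded repairs, or $\tanh$ with either kind. If feature $j$ is missing in $k>2d\log m$ examples, then $f$ does not depend on $x_j$.

*Proof.* By Lemma 3.2(a), $f$ is constant on every $A_i$.

*ReLU.* Suppose $\mathcal H$ has $N\ge1$ members that are $j$-transverse. Each meets all $k$ flats, so Lemmas 5.1 and 5.2 give $kN\le2dN\log N$. This is a contradiction. Thus only the affine term can involve $x_j$. Its coefficient is zero, because $f$ is constant on a line in that direction.

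*Tanh.* By analyticity, $f$ is constant on every $F_i$. Use oddness to make the weight of $x_j$ nonnegative in every neuron. Merge identical neurons, and drop those with output weight zero.

Suppose the largest remaining weight of $x_j$ is $\alpha>0$. Let $P$ be the set of vectors $p=(b,w_{-j})$ of the neurons with that weight. On the line of example $i$, such a neuron is $\tanh(\alpha z+p\cdot u_i)$. It has a complex pole at
$$z=\bigl(-p\cdot u_i+\tfrac{\pi}{2}\sqrt{-1}\bigr)/\alpha.$$
Neurons with smaller weight have no pole this close to the real axis. The pole must therefore be cancelled by another $p'\in P$ with $p'\cdot u_i=p\cdot u_i$. Lemma 4.2 gives $k\le2d\log|P|$, again a contradiction. ∎

The $\tanh$ argument applies even if each missing value is confined to an arbitrarily short interval.

### 5.2 Learning Certain Models

For $r\ge1$, consider the network with $2^r$ neurons
$$G(z_1,\dots,z_r)=\gamma\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}\sigma\Bigl(\beta-2\beta\sum_{t\in S}z_t\Bigr).\tag{3}$$
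It vanishes whenever some $z_t=0$. At $(1,\dots,1)$, the sum equals $\beta$ for ReLU with $\beta>0$. For $\tanh$ it tends to $2$ as $\beta\to\infty$. We can therefore fix $\beta$ and $\gamma$ so that $G(1,\dots,1)=1$.

*Proof of Theorem 3.3(2).* The network $\sum_iy_i\,G\bigl((\psi_{l,i}(x))_{l\ne i}\bigr)$ has width $n2^{n-1}$ and equals $y_i$ on $F_i$. This proves the upper bound.

By Lemma 3.4(i), every feature is missing in at least $c_0n$ examples. If $\log m<c_0n/(2d)$, Theorem 5.3 makes every certain network of width $m$ constant. For $m\ge n$ this contradicts Lemma 3.2(b). ∎

The threshold in Theorem 5.3 has the right dependence on both $d$ and $m$.

**Proposition 5.4.** Suppose the data are generic, $j$ is the only incomplete feature, and it is missing in at most $(d-1)r$ examples. Then some certain shallow network of width $n+2^r$ depends on $x_j$.

*Proof.* Divide the incomplete examples into $r$ groups of size at most $d-1$. Choose a nonzero affine function $h_t(x_{-j})$ that vanishes on group $t$. The function
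$$g(x)=\sum_S(-1)^{|S|}\sigma\Bigl(x_j+\sum_{t\in S}h_t(x_{-j})\Bigr)$$
vanishes on the flats of all incomplete examples.

Where all $h_t$ are nonzero, their largest subset sum is attained only once. The corresponding kink or pole is not cancelled, so $g$ depends on $x_j$. Add $n$ neurons in the variables $x_{-j}$ to fit the labels. ∎

**Example 5.5.** When $d$ grows, exponential width also occurs with entries in $\{0,1\}$. For $i\le d$, let example $i$ observe only feature $i$, with value $0$ and label $0$. Add the complete example $(1,\dots,1)$ with label $1$.

Take a certain ReLU network of width at least $n=d+1$, with unbounded repairs. By Lemma 3.2(b) it is not affine, so it has a $j$-transverse hyperplane for some $j$. Write all such hyperplanes as $x_j=p\cdot(1,x_{-j})$. By Lemma 5.1, each of them has, for every feature $i\ne j$, a twin that differs only in the coefficient of $x_i$. Splitting on one coefficient at a time shows that there are at least $2^{d-1}=2^{n-2}$ of them.

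## 6 Certain Shallow Models with Bounded Repairs

This section proves Theorem 3.3(1). The activation is ReLU throughout.

### 6.1 Conditions for Having Certain Models

A hyperplane now needs twins only for the examples that it crosses inside the cube. Its twins may lie closer to the boundary and cross fewer examples. We therefore look for a radius at which the number of hyperplanes grows slowly, and count twins there.

**Theorem 6.1.** Suppose the data are generic and satisfy Lemma 3.4(i). For a small enough constant $c>0$ and large $n$, every certain shallow network of width $m<2^{cn^{2/(q+2)}}$ is constant on $Q=[-1+\varepsilon,1-\varepsilon]^d$.

*Proof.* Put $L=\lceil cn^{2/(q+2)}\rceil$, so that $m<2^L$. Suppose some hyperplane of $\mathcal H$ contains a point $x_0\in Q$. For $0\le\ell\le L$, let
$$\mathcal H_\ell=\{H\in\mathcal H:\mathrm{dist}(x_0,H)^2\le\ell\varepsilon^2/L\}.$$
Since $\mathcal H_0$ is nonempty, some $\ell<L$ satisfies $|\mathcal H_{\ell+1}|\le2|\mathcal H_\ell|$.

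Fix $H\in\mathcal H_\ell$. Let $D$ be the open disc in $H$ of radius $\varepsilon/\sqrt L$ about the point nearest $x_0$. Every point of $D$ has squared distance less than $(\ell+1)\varepsilon^2/L\le\varepsilon^2$ from $x_0$. So $D$ lies in the open cube $(-1,1)^d$, and every member of $\mathcal H$ that meets $D$ belongs to $\mathcal H_{\ell+1}$.

Choose $j$ such that the $j$th coordinate of the unit normal of $H$ has absolute value at least $1/\sqrt d$. Deleting coordinate $j$ shrinks distances within $H$ by a factor of at most $\sqrt d$. Choose a pattern $M\ni j$ with $q$ observed features. The projection of $D$ to those features then contains an open ball of radius
$$\rho=\varepsilon/\sqrt{dL}.$$

For large $n$ we have $\rho\ge n^{-1/(q+1)}$. Thus at least $c_0n\rho^q$ examples with pattern $M$ have flats that meet $D$. For each of them, Lemmas 3.2(a) and 5.1 give a twin of $H$. This twin meets $D$, so it lies in $\mathcal H_{\ell+1}$.

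Now apply Lemma 5.2 to $\mathcal H_{\ell+1}$ and sum over the $d$ features:
$$c_0n\rho^q\,|\mathcal H_\ell|\;\le\;2d^2|\mathcal H_{\ell+1}|\log m\;\le\;4d^2L\,|\mathcal H_\ell|.$$
This says that $c_0(\varepsilon/\sqrt d)^q\,n\le4d^2L^{(q+2)/2}$, which is false for small $c$ and large $n$.

Hence no member of $\mathcal H$ meets $Q$, and $f$ is affine on $Q$. By Lemma 3.4(i), each feature is missing in some example whose flat meets the interior of $Q$. So every slope of this affine function is zero. ∎

With varied labels, Lemma 3.2(b) excludes a network that is constant on $Q$. This proves the lower bound in Theorem 3.3(1).

### 6.2 Learning Certain Models

The construction in Section 5.2 doubles the width once for every example. Here we pay that price only for nearby examples. The error on a distant example is cancelled by new neurons whose hyperplane lies farther from the origin. Eventually the hyperplanes leave the cube. To keep the costs from multiplying along the way, each new group of neurons reuses the doublings of the group that it cancels.

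**Bundles.** A *bundle* is a list $(g;h_1,\dots,h_r)$ of affine functions, with $r\ge2$. For $\eta>0$, it defines a shallow network of width $2^r$:
$$B(x)=\frac1\eta\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}\,\mathrm{ReLU}\Bigl(g(x)+\eta-\eta\sum_{t\in S}h_t(x)\Bigr).$$
This network has three properties.

- **(B1)** If some $h_t(x)=0$, then $B(x)=0$, because the terms cancel in pairs.
- **(B2)** If $|g(x)|>\eta\bigl(1+\sum_t|h_t(x)|\bigr)$, then $B(x)=0$. Indeed, all arguments then have the same sign, and second differences of an affine function vanish.
- **(B3)** If $g(x)=0$ and all $h_t(x)=1$, then $B(x)=1$, because only $S=\emptyset$ contributes.

**Theorem 6.2.** Suppose the flats are pairwise disjoint, and every closed ball of radius $\rho$ meets at most $K$ of them, where $K\ge1$ is an integer. Then for any labels, some shallow ReLU network of width at most
$$2^{2^dK}\,n^{2d/\rho^2+2}$$
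equals $y_i$ on every $A_i$.

*Proof.* Fix $i$. We build a network $f_i$ that is $1$ on $A_i$ and $0$ on every other $A_l$.

Put $r=2^dK$, and reserve $K$ of the indices $t$ for each of the $2^d$ patterns. In every bundle, $h_t$ will involve no feature of the pattern for which $t$ is reserved. It is then constant on each flat with that pattern.

We construct a rooted tree. Each node $v$ has the following data:

- a bundle $(g_v;h_{v,1},\dots,h_{v,r})$, with network $B_v$;
- the hyperplane $H_v=\{g_v=0\}$, and its point $o_v$ nearest the origin;
- an example $a(v)$, called its *anchor*.

The hyperplane $H_v$ will contain no flat $F_l$ with $l\ne a(v)$. We say that $v$ *shields* $l$ if some $h_{v,t}$ vanishes on $F_l$.

*The root.* Its anchor is $i$, and all its $h_t$ equal $1$. Its function $g$ vanishes identically on $F_i$ and on no other flat. Such a $g$ exists, because each other flat excludes only a proper subspace of the affine functions that vanish on $F_i$.

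*The children.* Give $v$ one child $w$ with anchor $l$ whenever
$$l\ne a(v),\qquad v\text{ does not shield }l,\qquad H_v\cap A_l\ne\emptyset.\tag{4}$$
We choose the child's bundle in two steps, so that it agrees with the bundle of $v$ on $F_l$.

*Step 1: move the hyperplane outward.* The set $E=H_v\cap F_l$ is a hyperplane of $F_l$. Let $z$ be its point nearest the origin. Since $E$ meets the cube, $\|z\|^2\le d$.

Consider the space of affine functions on $\mathbb R^d$ that vanish on $E$. No flat is contained in $E$, so the functions that vanish identically on no flat are dense in this space. If $z\ne0$, the space contains $x\mapsto z\cdot(x-z)$, whose zero set has distance $\|z\|$ from the origin. We can therefore choose $g_w$ in the dense subset with
$$\|z\|^2-\rho^2/2\;\le\;\|o_w\|^2\;\le\;\|z\|^2\;\le\;d.\tag{5}$$
If $z=0$, any member of the dense subset will do.

On $F_l$, both $g_v$ and $g_w$ are nonzero affine functions that vanish on $E$, so they are proportional. Rescale $g_w$ to make them equal there.

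*Step 2: shield the nearby examples.* At most $K$ examples $l'\ne l$ have flats within distance $\rho$ of $o_w$. Give each its own index $t$ among those reserved for its pattern. The function $h_{v,t}$ has a constant value $\lambda$ on $F_{l'}$. Put
$$h_{w,t}=h_{v,t}-\lambda\,\psi_{l,l'}.$$
This function vanishes on $F_{l'}$, agrees with $h_{v,t}$ on $F_l$, and involves no feature of $M_{l'}$. For all unused indices, put $h_{w,t}=h_{v,t}$.

After these two steps, $B_w=B_v$ on $F_l$ for every $\eta$.

*The tree is finite.* Let $v$ be a node other than the root, and let $w$ be its child with anchor $l$. By (4) and Step 2 for $v$, the flat $F_l$ is farther than $\rho$ from $o_v$. The point $z$ of Step 1 lies in $H_v\cap F_l$, so
$$\|z\|^2=\|o_v\|^2+\|z-o_v\|^2>\|o_v\|^2+\rho^2.$$
By (5), $\|o_w\|^2\ge\|o_v\|^2+\rho^2/2$, and $\|o_w\|^2$ never exceeds $d$. The depth is therefore at most $2d/\rho^2+1$. Each node has at most $n-1$ children, so there are at most $n^{2d/\rho^2+1}$ nodes.

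*All errors cancel.* The tree does not depend on $\eta$, and the sets $A_l$ are compact. Choose $\eta$ so small that (B2) applies to $B_v$ throughout $A_l$ whenever $H_v\cap A_l=\emptyset$. Define
$$f_i=\sum_v(-1)^{\mathrm{depth}(v)}B_v.$$

Fix $l$, and consider a node $v$ with $a(v)\ne l$. If (4) fails, then $B_v=0$ on $A_l$ by (B1) or (B2). If (4) holds, the term of $v$ is cancelled on $A_l$ by its child with anchor $l$.

Every non-root node with anchor $l$ occurs in exactly one such pair. The only term left is that of the root, when $l=i$. It equals $1$ on $A_i$ by (B3).

Thus $\sum_iy_if_i$ has the required values and width. ∎

*Proof of the upper bound in Theorem 3.3(1).* Take $\rho=((\log n)/n)^{1/(q+2)}$. By Lemma 3.4(ii), we may take $K=\lceil C_0n\rho^q\rceil$. Theorem 6.2 gives
$$\log W=O\bigl(n\rho^q+\rho^{-2}\log n\bigr)=O\bigl(n^{2/(q+2)}(\log n)^{q/(q+2)}\bigr).\qquad∎$$

## 7 Certain Models for Deeper Networks

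The results of this section hold for both kinds of repairs and do not need genericity. The first proves Theorem 3.3(3).

**Theorem 7.1.** If the flats are pairwise disjoint, there is a certain network with two hidden layers. It has at most $(2d+1)n$ neurons for ReLU and at most $(d+2^d)n$ neurons for $\tanh$.

*Proof.* For ReLU, let $\Delta>0$ be at most every positive $\ell_1$-distance between two flats. Put
$$b_i(x)=\mathrm{ReLU}\Bigl(1-\frac1\Delta\sum_{j\in O_i}|x_j-x_{ij}|\Bigr).$$
Each absolute value takes two neurons in the first layer. The function $b_i$ is $1$ on $F_i$ and $0$ on every flat disjoint from $F_i$. So $\sum_iy_ib_i$ has zero loss on every repair.

For $\tanh$, use $n$ first-layer neurons per feature. By interpolation, they span functions $\chi_{ij}(x_j)$ that are $1$ at $x_{ij}$ and $0$ at the other observed values of feature $j$. With $G$ as in (3), the network $\sum_iy_i\,G\bigl((\chi_{ij})_{j\in O_i}\bigr)$ has zero loss on every repair. ∎

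One more layer handles intersecting flats and gives an exact test.

**Theorem 7.2.** Suppose the complete examples are distinct. Consider ReLU networks with three hidden layers of widths at least $2dn$, $n$ and $n$. A certain model exists if and only if any two examples with different labels differ in a feature that both observe.

*Proof.* Suppose the condition holds. For each label $y$, the function
$$1-\mathrm{ReLU}\Bigl(1-\sum_{i:\,y_i=y}b_i\Bigr)$$
is $1$ on the flats with label $y$ and $0$ on the others. A linear combination of these functions has zero loss on every repair.

Conversely, take a repair with distinct points. By the first part, its optimal loss is zero. By Lemma 3.2(a), a certain model then equals $y_i$ on all of $A_i$. So repair sets with different labels are disjoint. ∎

**Checking and learning certain models.** Comparing all pairs of examples checks the condition and finds $\Delta$ in $O(n^2d)$ arithmetic operations. The proof then gives the weights explicitly.

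## 8 Approximately Certain Models

Allowing a positive tolerance also removes the exponential cost.

**Theorem 8.1.** Suppose the flats are pairwise disjoint, $y\ne0$ and $e>0$. For either kind of repairs, there is an $e$-approximately certain shallow ReLU network of width $3nT$, where $T=\lceil d\|y\|_1\sqrt{n/e}\,\rceil$.

*Proof.* For each $i$, choose $T$ vectors $v_t\in\mathbb R^{O_i}$ in linear general position. Put $h_t(x)=v_t\cdot(x_j-x_{ij})_{j\in O_i}$ and
$$g_i(x)=\frac1T\sum_{t=1}^T\max\bigl(0,\,1-|h_t(x)|/\eta\bigr).$$
Each summand takes three neurons, and $g_i=1$ on $F_i$.

If $|O_i|$ summands are nonzero at $x$, then $x$ is within $O(\eta)$ of $F_i$. For small $\eta$ this cannot happen on another flat, so $0\le g_i\le d/T$ there. The loss of $\sum_iy_ig_i$ is therefore at most $n(d\|y\|_1/T)^2\le e$ on every repair. ∎

## 9 Related Work

**Learning over all repairs.** Karlaš et al. [7] study certain predictions for nearest-neighbor classifiers. Certain and approximately certain models are due to Zhen et al. [16], and [17] asks which examples must be repaired to obtain them. Zhu et al. [18] enclose the possible ridge regression models, and Li [10] certifies their worst-case excess loss. These works do not bound the size of a certain network.

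**Memorization and depth separation.** Fitting finitely many points is well understood [2, 13, 15]. Robust memorization asks for correct labels on balls around the points [5, 8]. Repair sets instead extend across the whole range of the missing features.

Eldan and Shamir [6] separate depths by a factor exponential in the dimension. Lin, Tegmark and Rolnick [11] prove an exponential width bound for products, and Example 5.5 is similar in spirit. Theorem 3.3 keeps the dimension fixed and holds for random data and essentially arbitrary labels. The non-cancellation of distinct $\tanh$ neurons used in Theorem 5.3 is classical [14].

**Discrete tomography.** Matoušek, Přívětivý and Škovroň [12] showed that $k$ generic projections determine planar sets of size $2^{\Omega(k/\log k)}$. Passing to a linear system and specializing its directions, as in Lemma 4.2, follows their approach. Dym et al. [4] and Lester and Sørensen [9] study the question in higher dimensions.

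The alternating sum (3) is the classical cube construction of that literature. The degree count in Lemma 4.1 is modelled on Castelnuovo's argument for bounding the genus of a curve [3]. For specially chosen directions, cancelling sets of polynomial size exist [1], so Lemma 4.2 needs some assumption on the directions.

## 10 Conclusion

On random incomplete data, a certain network with one hidden layer needs $2^{\Theta(n)}$ neurons. For ReLU with bounded features, it needs $2^{\tilde\Theta(n^{2/(q+2)})}$. Two hidden layers need only $O(n)$. Whether imputation is provably unnecessary thus depends sharply on the depth of the model.

Like the definition of certain models, these results concern training loss only. Three questions remain open:

- Can the factor $(\log n)^{q/(q+2)}$ in Theorem 3.3(1) be removed?
- Our lower bounds in fixed dimension use real-valued data. How many bits of precision do they require?
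- Our lower bounds are for $e=0$. Is a polynomial dependence on $1/e$ necessary in Theorem 8.1 until the exponential bound is reached?
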